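# SHARP WORST-CASE ACCURACY OF DROP-TOLERANCE INCOMPLETE FACTORIZATIONS OF M-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a Newton–Krylov method gains from an expensive, reusable preconditioner depends on how much accuracy the setup buys. We determine this, in the worst case, for incomplete factorization with drop tolerance $\tau$, applied in exact arithmetic and without pivoting to M-matrices scaled to unit diagonal. For symmetric M-matrices with smallest eigenvalue at least $\lambda$, the largest preconditioned condition number over all sizes, coefficients, and orderings is $\Theta(1+\sigma/\lambda)$. Here $\sigma=\tau^{2/(d+2)}$ on grids of dimension $d\ge2$, $\sigma=\log^{-2}(1/\tau)$ on planar graphs of bounded degree, and $\sigma=\log^{-1}(1/\tau)$ on general graphs of bounded degree. Lexicographic order on grids gives $\sigma=\tau^{2/(d+1)}$. For nonsymmetric row diagonally dominant M-matrices we find the four corresponding sharp rates for the preconditioned stationary iteration. The sign hypothesis cannot simply be omitted: a family of sparse, uniformly well-conditioned positive definite matrices of order $n$ breaks down for every $\tau\in[2/n,1/14]$.

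2020 Mathematics Subject Classification. 65F08; 65F10; 65F50; 65H10.

Key words and phrases. incomplete factorization; drop tolerance; M-matrix; preconditioner reuse; Newton–Krylov methods; random walks.

## 1. Introduction

Each step of a Newton–Krylov method requires the solution of one or more sparse systems

$$Ax=b,\qquad A\in\mathbb R^{n\times n}.\tag{1.1}$$

A standard preconditioner $M$ is obtained by Gaussian elimination in which entries below a tolerance $\tau$ are discarded [3,4]. The user selects $\tau$ with little theoretical guidance about the quality of the result.

Al-Jaberi, Ismael, Obaid, and Eisa [1] reuse one such factorization across several high-order corrections. Their break-even criterion weighs saved setups against additional Krylov iterations, and both sides depend on $\tau$. They observe that a smaller tolerance lowers their iteration counts, caution that this is not a general theorem, and call for refresh rules that take factor quality into account [1, Sections 5.3, 6.10, 7]. This paper determines the factor quality that a given tolerance guarantees.

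Throughout, $\|\cdot\|$ is the Euclidean norm, $\preceq$ is the semidefinite order, and $\mathbf 1$ is the vector of ones. The symbols $c,C$ denote positive constants, and $\asymp$ means equality up to such constants.

**1.1. Related work, closest results, and the open question.** Incomplete factorizations of M-matrices exist and give convergent splittings for every pattern [2]. Larger patterns converge at least as fast, by Woźnicki's comparison theorem [5]. Neither statement gives a rate in $\tau$. For general positive definite matrices, breakdown is possible [11].

Every entry of $M-A$ is smaller than $\tau$ in modulus. Passing to a norm bound introduces the number of dropped entries per row, which is unknown in advance and may be of order $n$. Table 1 lists the closest quantitative results.

TABLE 1. Position of the present analysis.

| Work | Dropping rule | Type of result |
|---|---|---|
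| Lister–Mary–Scott [6]; Scott–Tůma [7] | Threshold; level of fill | Backward error, including rounding |
| Gustafsson [8] | Fixed pattern with diagonal compensation | Improved conditioning for elliptic problems |
| Kyng–Sachdeva [9] | Random sampling in random order | Spectral approximation of Laplacians |
| Schäfer–Sullivan–Owhadi [10] | Geometric pattern in multiscale order | Accurate factors for elliptic problems |
| This paper | Plain threshold in any order | Matching worst-case bounds in $\tau$ for M-matrices |

The question is whether a drop tolerance guarantees an accuracy that is independent of the size, coefficients, and ordering of the matrix, and if so, at what rate. We know of no earlier answer.

Several of our tools have precedents. Paths describe the fill of level-based factorizations [12], and random walks describe exact factors [13]. Lemma 3.1 is a form of the positivity behind modified incomplete factorization [8]. Proposition 3.2 adapts the localization formula for Schrödinger operators [14], and Theorem 3.4 uses the forward–backward martingales of Lyons and Zheng [15]. The counterexample in Section 4.5 resembles the limit cycles of quantized digital filters [16].

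**1.2. Contributions.** All matrices are scaled to unit diagonal and factored without pivoting.

(i) For symmetric M-matrices, we prove that threshold dropping costs no more than a constant factor and a diagonal shift. The shift depends only on $\tau$ and the sparsity graph.

(ii) We prove that the rates in Table 2 are sharp. In the symmetric case the worst condition number is $\asymp1+\sigma/\lambda$, where $\lambda_{\min}(A)\ge\lambda$. For row diagonally dominant M-matrices, the worst number of stationary iterations needed to halve the maximum-norm error is $\asymp1+\sigma'/\lambda$, where $\|A^{-1}\|_\infty\le1/\lambda$.

(iii) For symmetric M-matrices in the second and third rows of the table, with $\tau\le1/8$ and $\lambda\le c\sigma$, we also determine the worst-case number of conjugate gradient iterations up to constants.

(iv) For general positive definite matrices, we show that no tolerance independent of $n$ prevents breakdown, even when the degree and condition number are bounded.

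TABLE 2. Sharp worst-case rates. Grids are boxes in $\mathbb Z^d$, $d\ge2$, with nearest-neighbor edges, and $\Delta\ge4$ is fixed.

| Graphs | Ordering | $\sigma$ | $\sigma'$ |
|---|---|---|---|
| Degree at most $\Delta$ | any | $1/\log(1/\tau)$ | $1/\log(1/\tau)$ |
| Planar, degree at most $\Delta$ | any | $1/\log^2(1/\tau)$ | $1/\log(1/\tau)$ |
| Grids | any | $\tau^{2/(d+2)}$ | $\tau^{1/(d+1)}$ |
| Grids | lexicographic | $\tau^{2/(d+1)}$ | $\tau^{1/d}$ |

Section 2 defines the factorization. Sections 3 and 4 prove the upper and lower bounds. Section 5 applies them to preconditioner reuse, and Sections 6–8 contain the discussion, limitations, and conclusions.

## 2. The Threshold Factorization

**2.1. Recursion and assumptions.** Write $A=I-P$ with $p_{ii}=0$, and number the unknowns in elimination order. We say that $A$ is supported on a graph $\Gamma$ if $p_{ij}\ne0$ only on edges of $\Gamma$. Let $V(\ell)$ be the largest number of vertices in a ball of radius $\ell$ in $\Gamma$. The letter $\ell$ always denotes a positive integer.

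A *pattern* is a set $S$ of ordered pairs that contains the diagonal. Define recursively

$$w_{ij}=p_{ij}+\sum_{k<\min(i,j)}\frac{g_{ik}g_{kj}}{d_k},\qquad g_{ij}=\begin{cases}w_{ij},&(i,j)\in S,\\0,&(i,j)\notin S,\end{cases}\qquad d_k=1-g_{kk}.\tag{2.1}$$

Let $G_L,G_U$ be the strict triangular parts of $(g_{ij})$, and let $D=\operatorname{diag}(d_k)$. Multiplication gives

$$M:=(D-G_L)D^{-1}(D-G_U)=A+R,\qquad R_{ij}=w_{ij}-g_{ij}.\tag{2.2}$$

The *threshold factorization* retains an off-diagonal pair exactly when $|w_{ij}|\ge\tau$. Thus $|R_{ij}|<\tau$.

**Assumption 2.1** (Symmetric case). $P$ is symmetric and entrywise nonnegative, and $\lambda_{\min}(A)\ge\lambda>0$. Patterns are symmetric, as the threshold pattern automatically is.

**Assumption 2.2** (Dominant case). $P$ is entrywise nonnegative, $P\mathbf 1\le\mathbf 1$, and $A$ is nonsingular with $\|A^{-1}\|_\infty\le1/\lambda$.

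In either case $\rho(P)<1$ and $A^{-1}=\sum_{t\ge0}P^t$. We put $H=I-M^{-1}A=M^{-1}R$.

**2.2. Path expansion.** Paths may revisit vertices. The weight of a path is the product of the entries $p_{ij}$ along its steps.

An *arch* is a path with at least one step whose interior vertices are smaller than both endpoints. The endpoints may coincide. A *subarch* is a contiguous subpath that is an arch. A proper subarch of an arch from $i$ to $j$ has an endpoint smaller than $\min(i,j)$, which permits induction on the smaller endpoint.

A path is *admissible* if the endpoint pairs of all its subarches belong to $S$. An arch is *lost* if its own endpoint pair is outside $S$, while those of all its proper subarches belong to $S$.

**Lemma 2.3** (Path expansion). *Under either assumption, and for any pattern:*

(a) *$0<d_k\le1$, and $w_{ij}$ is the total weight of the arches from $i$ to $j$ whose proper subarches all have endpoint pairs in $S$. In particular, $R_{ij}$ is the total weight of the lost arches from $i$ to $j$.*

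(b) *$(M^{-1})_{ij}$ is the total weight of the admissible paths from $i$ to $j$.*

(c) *Two distinct lost subarches of a path have no step in common.*

*Proof.* (a) Cut an arch with at least two steps at every visit to its largest interior vertex $k$. This gives an arch from $i$ to $k$, any number of arches from $k$ to $k$, and an arch from $k$ to $j$. No proper subarch has a visit to $k$ in its interior, so each lies in one piece. By induction, the total weight for this $k$ is $g_{ik}\sum_{t\ge0}g_{kk}^t\,g_{kj}$. The series is bounded by $(A^{-1})_{kk}$, so $g_{kk}<1$ and its sum is $1/d_k$.

(b) Cut a path at each position whose vertex is at least as large as all earlier vertices, or at least as large as all later ones. No such position is interior to a subarch. The pieces are ascending arches followed by descending arches, with closed arches at the cut vertices. Their total weight is given by

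$$(I-D^{-1}G_U)^{-1}D^{-1}(I-G_LD^{-1})^{-1}=M^{-1}.$$

(c) Lost arches cannot be nested. If subarches of $\gamma$ occupied the intervals $[s,t]$ and $[s',t']$ with $s<s'<t<t'$, then both $\gamma_{s'}<\gamma_t$ and $\gamma_t<\gamma_{s'}$ would hold. □

In the symmetric case, let $\mu=\lambda_{\min}(M^{-1}A)$ and $\kappa=\lambda_{\max}(M^{-1}A)/\mu$. The following facts are classical [2,5].

**Lemma 2.4** (Comparison). *Under Assumption 2.1, $M\succeq A/2$ and $1/\mu\le\kappa\le2/\mu$. Enlarging the pattern does not decrease $\mu$.*

*Proof.* The matrix $M$ is positive definite and $H\ge0$. For $\psi=A^{-1}\mathbf 1>0$ we have $H\psi=\psi-M^{-1}\mathbf 1<\psi$. Hence $\rho(H)=1-\mu<1$, and the eigenvalues of $M^{-1}A$ lie in $(0,2)$. The largest is at least one because $M$ and $A$ have the same diagonal.

Let primes refer to a larger pattern. A nonnegative Perron vector $y$ of $R'M'^{-1}$ satisfies $M'^{-1}y=\mu'A^{-1}y$. Lemma 2.3(b) gives $M^{-1}\le M'^{-1}$ entrywise. Therefore $\mu\le y^TM^{-1}y/y^TA^{-1}y\le\mu'$. □

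## 3. Convergence Analysis

Dropped entries between nearby vertices are few, and the threshold controls their size. Dropped entries between distant vertices may be arbitrarily numerous. We bound their joint effect without using the threshold.

**3.1. Energy of the dropped entries.** Under Assumption 2.1, let $\psi=A^{-1}\mathbf 1$. The transition probabilities

$$\Pi_{ij}=p_{ij}\psi_j/\psi_i\quad(i\ne j),\qquad \Pi_{ii}=1/\psi_i$$

define a Markov chain that is reversible with respect to the measure $(\psi_i^2)$. For a function $F$ with values in a real Hilbert space, put

$$\mathcal E(F)=\sum_{i<j}p_{ij}\psi_i\psi_j\|F_i-F_j\|^2.$$

If $x\in\mathbb R^n$ and $f_i=x_i/\psi_i$, then

$$\mathcal E(f)=x^TAx-\sum_i x_i^2/\psi_i\le x^TAx.\tag{3.1}$$

**Lemma 3.1** (Energy inequality). *Under Assumption 2.1, for every pattern and every $F$,*

$$\sum_{i<j}R_{ij}\psi_i\psi_j\|F_i-F_j\|^2\le\mathcal E(F).\tag{3.2}$$

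*Proof.* No arch from $k$ to a vertex $j\ge k$ is a proper initial segment of another such arch. Their probabilities under $\Pi$ therefore sum to at most one, which gives $\sum_{j\ge k}g_{kj}\psi_j\le\psi_k$. With $c_j=g_{kj}\psi_k\psi_j$, this reads $\sum_{j>k}c_j\le d_k\psi_k^2$. A weighted mean minimizes the weighted sum of squared distances, so

$$\sum_{k<i<j}\frac{c_ic_j}{d_k\psi_k^2}\|F_i-F_j\|^2\le\sum_{j>k}c_j\|F_j-F_k\|^2.\tag{3.3}$$

Define

$$\mathcal E_k=\sum_{k\le i<j}\Big(p_{ij}+\sum_{l<k}\frac{g_{il}g_{lj}}{d_l}\Big)\psi_i\psi_j\|F_i-F_j\|^2.$$

Passing from $\mathcal E_k$ to $\mathcal E_{k+1}$ removes the terms with $i=k$, whose brackets equal $g_{kj}+R_{kj}$, and adds the left side of (3.3). Thus

$$\mathcal E_k-\mathcal E_{k+1}\ge\sum_{j>k}R_{kj}\psi_k\psi_j\|F_k-F_j\|^2.$$

Sum over $k$, using $\mathcal E_1=\mathcal E(F)$ and $\mathcal E_n=0$. □

**3.2. Localization.** Let $\circ$ denote the entrywise product.

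**Proposition 3.2** (Localization bound). *Under Assumption 2.1, let $Q_{ij}=\langle u_i,u_j\rangle$ for unit vectors $u_i$. Let $R^{\rm far}$ be the part of $R$ on the pairs with $Q_{ij}=0$. For every pattern,*

$$R^{\rm far}\preceq A\circ Q.\tag{3.4}$$

*Suppose that $Q_{ij}\ge1-\varepsilon$ on the edges of $\Gamma$, and that each row of $R-R^{\rm far}$ has at most $Z$ nonzero entries, all at most $\tau$. Then*

$$M\preceq2A+(\varepsilon+\tau Z)I.\tag{3.5}$$

*Proof.* Apply Lemma 3.1 to $F_i=f_iu_i$, where $f_i=x_i/\psi_i$. If $Q_{ij}=0$, then $\|F_i-F_j\|^2=f_i^2+f_j^2\ge2f_if_j$. The left side of (3.2) is therefore at least $x^TR^{\rm far}x$. The right side equals $x^T(A\circ Q)x-\sum_i x_i^2/\psi_i$. This proves (3.4).

The matrix $A\circ Q-A$ lies entrywise between $0$ and $\varepsilon P$, so its norm is at most $\varepsilon$. Also $\|R-R^{\rm far}\|\le\tau Z$. These bounds give (3.5). □

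Call $\Gamma$ *$\alpha$-padded* if, for every $\ell$, it has a random partition into sets of diameter at most $\ell$ in the graph metric such that each ball of radius $\alpha\ell$ lies in one part with probability at least $1/2$. Graphs that exclude a fixed minor are $\alpha$-padded, as are graphs with a doubling metric. The constant $\alpha>0$ depends only on the minor or on the doubling constant [17–19]. This covers planar graphs and grids.

**Theorem 3.3** (Padded graphs). *Under Assumption 2.1, let $\Gamma$ be $\alpha$-padded. For every ordering and every $\ell$, the threshold factorization satisfies*

$$\tfrac12A\preceq M\preceq2A+\sigma_\ell I,\qquad \sigma_\ell=\frac{8}{\alpha^2\ell^2}+\tau V(\ell).\tag{3.6}$$

*Consequently $\kappa\le4+2\sigma_\ell/\lambda$.*

*Proof.* For each part $B$ of the random partition, set $v_i(B)=\min\{\alpha\ell,\operatorname{dist}(i,\Gamma\setminus B)\}$. Use the norm $\|v\|^2=\mathbb E\sum_Bv(B)^2$. Then $\|v_i\|^2\ge\alpha^2\ell^2/2$, and $\|v_i-v_j\|^2\le2$ on edges.

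The unit vectors $u_i=v_i/\|v_i\|$ therefore satisfy $\|u_i-u_j\|\le4/(\alpha\ell)$ on edges. They are orthogonal when $\operatorname{dist}(i,j)>\ell$. Apply Proposition 3.2 and Lemma 2.4. □

**3.3. Arbitrary graphs and nonsymmetric matrices.** In this subsection $R^{\rm far}$ is the part of $R$ on pairs at distance greater than $\ell$. We call the corresponding lost arches *far*. Each has more than $\ell$ steps.

**Theorem 3.4** (Arbitrary graphs). *Under Assumption 2.1, for every graph, ordering, and $\ell$, the threshold factorization satisfies*

$$M\preceq C(A+\ell^{-1}I)+\tau V(\ell)I,$$

*where $C$ is an absolute constant.*

*Proof.* Let $(X_s)$ be the chain $\Pi$, and let $\mathbb E$ denote integration with the stationary initial measure $(\psi_i^2)$. Put $f_i=x_i/\psi_i$. By the argument of Lemma 2.3(c), at most one far lost arch starts at the times $0,\dots,\ell-1$. Hence

$$\ell\,x^TR^{\rm far}x\le\ell\sum_{i,j}R^{\rm far}_{ij}\psi_i\psi_jf_i^2\le\mathbb E\max_{s<\ell}f(X_s)^2.\tag{3.7}$$

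Set $a_t=f(X_{t+1})-\Pi f(X_t)$ and $b_t=f(X_t)-\Pi f(X_{t+1})$. Telescoping gives

$$2f(X_s)=(f+\Pi f)(X_0)+\sum_{t<s}(a_t-b_t)+(f-\Pi f)(X_s).$$

The $a_t$ are martingale differences, and by reversibility the $b_t$ are martingale differences in reversed time. Since the spectrum of $\Pi$ lies in $[-1,1]$, each of $a_t$, $b_t$, and $(f-\Pi f)(X_t)$ has second moment at most $2\mathcal E(f)$.

Apply Doob's inequality to the two martingales, writing each partial sum of the $b_t$ as a difference of two reversed partial sums. Bound the maximum square of the last term by the sum of its squares. This gives

$$\mathbb E\max_{s<\ell}f(X_s)^2\le C\big(\|x\|^2+\ell\,\mathcal E(f)\big).$$

Combine this with (3.1), (3.7), and $\|R-R^{\rm far}\|\le\tau V(\ell)$. □

**Theorem 3.5** (Dominant matrices). *Under Assumption 2.2, for every graph, ordering, and $\ell,m\ge1$, the threshold factorization satisfies*

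$$m\|H^m\|_\infty\le\|A^{-1}R\|_\infty\le\frac{\ell^{-1}+\tau V(\ell)}{\lambda}.$$

*Proof.* The walk with substochastic transition matrix $P$ takes at most $1/\lambda$ steps on average. The number $(A^{-1}R^{\rm far}\mathbf 1)_i$ is the expected number of its far lost subarches when it starts at $i$. Lemma 2.3(c) bounds this by $1/(\ell\lambda)$. The other entries of $R$ contribute at most $\tau V(\ell)/\lambda$.

Next, $H\ge0$ and $H\mathbf 1=\mathbf 1-M^{-1}A\mathbf 1\le\mathbf 1$, so $H^t\mathbf 1$ is nonincreasing in $t$. As in Lemma 2.4, $\rho(H)<1$. Hence $A^{-1}R\mathbf 1=\sum_{t\ge1}H^t\mathbf 1\ge mH^m\mathbf 1$. □

*Remark 3.6* (Lexicographic order). Suppose that a grid is numbered plane by plane in its last coordinate. The interior of an arch then lies no higher than its lower endpoint, so the endpoints lie in the same plane or in adjacent planes. In Theorems 3.3–3.5 we may therefore replace $V(\ell)$ by $3(2\ell+1)^{d-1}$.

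**3.4. Size of the factors.**

**Corollary 3.7** (Fill bound). *Under Assumption 2.1, let $n_k$ be the number of nonzeros in column $k$ of $G_L$ for the threshold factorization. Then $\sum_kn_k^2\le9n/\tau^2$ and $\sum_kn_k\le3n/\tau$.*

*Proof.* Taking $Q=I$ in (3.4) gives $M\preceq A+I\preceq3I$. Thus $\|(D-G_L)D^{-1/2}\|\le\sqrt3$, and $\|G_L\|\le3$ because $d_k\le1$. Now use $\tau n_k\le(G_L^T\mathbf 1)_k$ and the Cauchy–Schwarz inequality. □

## 4. Sharpness

**4.1. A lower bound from electrical networks.** We use the standard facts about networks in [20, Chapter 2]. Take a connected network in $\Gamma$ with conductances $c_{ij}$. Put $m_i=\sum_jc_{ij}$ and $\mathrm{vol}=\sum_im_i$. For $0<\lambda<1$, define

$$p_{ij}=(1-\lambda)\frac{c_{ij}}{\sqrt{m_im_j}}.\tag{4.1}$$

Vertices outside the network receive zero rows and columns of $P$. Then $\lambda_{\min}(A)=\lambda$.

Let $J$ be a set of network vertices numbered after all other network vertices. For $i,j\in J$, let $C_{ij}$ be $m_i$ times the probability that the network walk from $i$ next visits $J$ at $j$. For $i\ne j$, this is the conductance between $i$ and $j$ after exact elimination of the vertices outside $J$.

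**Lemma 4.1** (Lost conductance). *For every symmetric pattern $S$,*

$$\frac1\mu\ge\frac{1}{\lambda\,\mathrm{vol}}\sum_{(i,j)\in(J\times J)\setminus S}C_{ij}.$$

*Proof.* By Lemma 2.4 we may add to $S$ every pair outside $J\times J$. Every network path between two vertices of $J$ with interior outside $J$ is then a lost arch, unless its endpoint pair is in $S$.

Put $\phi_i=\sqrt{m_i}$, so that $\phi^TA\phi=\lambda\,\mathrm{vol}$. A lost arch from $i$ with $t$ steps and network probability $\pi$ contributes $m_i\pi(1-\lambda)^t\ge m_i\pi(1-\lambda t)$ to $\phi^TR\phi$. By Kac's formula, the sum of $m_i\pi t$ over all paths from $J$ to the next visit to $J$ equals $\mathrm{vol}$. Therefore

$$\phi^TM\phi=\lambda\,\mathrm{vol}+\phi^TR\phi\ge\sum_{(i,j)\in(J\times J)\setminus S}C_{ij}.$$

The claim follows from $\mu\le\phi^TA\phi/\phi^TM\phi$. □

**4.2. The extremal networks.** An *$(N,\ell)$-brush* consists of a tree $\mathcal T$ with $N\ge4$ vertices and diameter at most $2\ell$, together with a path $v,v',v''$ for each $v\in\mathcal T$. All the vertices $v',v''$ are distinct and lie outside $\mathcal T$.

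**Proposition 4.2** (Brush bound). *Suppose that $\Gamma$ contains an $(N,\ell)$-brush as a subgraph and that $\tau N\ell^2>24$. For each $\lambda\in(0,1)$ there is a matrix on $\Gamma$ satisfying Assumption 2.1 whose threshold factorization has*

$$\kappa\ge\frac1{48\,\ell^2\lambda}$$

*in every ordering that numbers $\mathcal T$ before the rest of the brush.*

*Proof.* Choose $o\in\mathcal T$ so that every component of $\mathcal T-o$ has at most $N/2$ vertices. Group the components into two sides, each with at least $N'=\lceil N/8\rceil$ vertices, and select $N'$ vertices on each side.

For a selected vertex $v$, form a *strand*. It consists of the tree path from $o$ to $v$ with conductance $1/\ell$ on each edge, the edge $vv'$ with conductance $\ell^{-2}$, and the edge $v'v''$ with conductance $1$. The network is the sum of the $2N'$ strands. Let $J_+$ and $J_-$ contain the vertices $v',v''$ of the strands on the two sides, and let $J=J_+\cup J_-$.

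Each strand has volume at most $8$, and its resistance from $o$ to $v'$ is at most $3\ell^2$. Hence $\mathrm{vol}\le16N'$. By Rayleigh's principle, the effective conductances $\mathcal C_\pm$ from $o$ to $J_\pm$ satisfy

$$\frac{N'}{3\ell^2}\le\mathcal C_\pm\le\frac{N'}{\ell^2}.\tag{4.2}$$

The two sides are in series, so

$$\sum_{i\in J_+,\,j\in J_-}C_{ij}\ge\frac{N'}{6\ell^2}.\tag{4.3}$$

Let $\mathcal G$ be the inverse of the network Laplacian grounded at $J$. If the selected vertices $v,w$ lie on opposite sides, then $o$ separates them. The maximum principle gives $\mathcal G(v,w)\le\mathcal G(o,w)\le\mathcal G(o,o)\le3\ell^2/N'$. Therefore

$$C_{v'w'}=\ell^{-4}\mathcal G(v,w)\le\frac3{N'\ell^2}<\tau.\tag{4.4}$$

All other $C_{ij}$ between $J_+$ and $J_-$ vanish, and $m_i\ge1$ on $J$.

We claim that every pair between $J_+$ and $J_-$ is dropped. Use induction on its smaller endpoint. An arch joining the two sets that visits $J$ in its interior has a proper subarch joining them, so it does not contribute to $w_{ij}$. The remaining arches have total weight at most $C_{ij}/\sqrt{m_im_j}<\tau$. This proves the claim.

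Lemma 4.1 and (4.3), with both orders of each pair counted, now give the result. □

**4.3. The sharp rates.** Let $m_{1/2}$ be the least $m\ge1$ with $\|H^m\|_\infty\le1/2$.

**Theorem 4.3** (Worst-case accuracy). *Fix $d\ge2$ and $\Delta\ge4$, and let $0<\tau,\lambda\le1/2$. For each row of Table 2, the threshold factorization satisfies*

$$\sup\kappa\asymp1+\frac\sigma\lambda,\qquad \sup m_{1/2}\asymp1+\frac{\sigma'}\lambda.$$

*The suprema run over the graphs and orderings of that row, and over all matrices satisfying Assumption 2.1 or Assumption 2.2, respectively. The constants depend only on $d$ or $\Delta$.*

*Proof.* *Upper bounds.* For bounded degree, $V(\ell)\le(\Delta+1)^\ell$. Choose $\ell\asymp\log(1/\tau)$ with $\tau V(\ell)\le C\sqrt\tau$, and apply Theorems 3.3–3.5. On grids, $V(\ell)\le(2\ell+1)^d$. Balance $\tau\ell^d$ against $\ell^{-2}$ in Theorem 3.3 and against $\ell^{-1}$ in Theorem 3.5. For lexicographic order, Remark 3.6 replaces $d$ by $d-1$.

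Since $\kappa,m_{1/2}\ge1$, it remains to obtain the lower bounds $c\sigma/\lambda$ and $c\sigma'/\lambda$.

*Symmetric lower bounds for planar graphs and grids.* By Proposition 4.2, it suffices to find a brush with $\tau N\ell^2>24$ and $\ell\asymp\sigma^{-1/2}$.

- For planar graphs, take a complete binary tree of depth $\ell$ and attach the paths. Then $N\ge2^\ell$ and the degree is at most $4$.
- For grids, take a breadth-first spanning tree, rooted at the origin, of $\{x\in\{0,\dots,L\}^d:x_1=0\text{ or }3\mid x_2\}$. Attach the paths in direction $-e_1$ when $x_1=0$, and in direction $e_2$ otherwise. Then $\ell=dL$ and $N\ge L^d/3$.
- For lexicographic order, take such a tree in $\{0,\dots,L\}^{d-1}\times\{0\}$ and attach the paths in direction $e_d$. The tree is numbered first, $\ell=dL$, and $N\ge L^{d-1}$.

In each case a sufficiently large constant in $\ell\asymp\sigma^{-1/2}$ gives the required inequality.

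*Symmetric lower bound for bounded degree.* There are arbitrarily large cubic graphs, with $N$ vertices and walk matrix $W$, such that $(W^t)_{ij}\le1/N+b^t$ for an absolute constant $b<1$ [21]. Choose an integer $k\asymp\log(1/\tau)$ and then $N$ so that $1/N+b^k\le\tau/42$.

Give the edges conductance $1$, and attach a leaf to each vertex with conductance $1/k$. Let $J$ be the set of leaves, numbered last. Then $\mathrm{vol}\le5N$. Identifying each leaf with its neighbor and writing $\theta=1/(3k+1)$, we have

$$C_{ij}=\frac1k\sum_{t\ge0}\theta(1-\theta)^t(W^t)_{ij}.$$

Summed over all pairs, the terms with $t\ge k$ equal $(N/k)(1-\theta)^k\ge2N/(3k)$. They contribute at most $\tau/(42k)$ to any one pair. By Corollary 3.7, $|S|\le14N/\tau$. At least $N/(3k)$ therefore lies on dropped pairs, and Lemma 4.1 gives $\kappa\ge1/(15k\lambda)$.

*Nonsymmetric lower bounds.* Take a tree $\mathcal T$ with root $o$ and depth at most $\ell$. Take a disjoint connected subgraph $U$ of diameter at most $\ell$ that contains a neighbor $s$ of $o$ and a neighbor $s'$ of $s$. Choose $N$ *exits* in $U\setminus\{s,s'\}$, each adjacent to $\mathcal T$. Number $\mathcal T$ first and suppose that $\tau N\ell>1$.

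Define a Markov chain as follows. From $s$ it moves to $o$ with probability $1/\ell$, and otherwise to $s'$. From $o$ it descends the tree to a uniformly distributed exit. From the other vertices of $U$ it follows shortest paths in $U$ to $s$. Let $P$ be $1-\lambda$ times its transition matrix, with zero rows and columns at unused vertices. Assumption 2.2 holds.

A *passage* from $s$ through $\mathcal T$ to a given exit is an arch of weight at most $1/(N\ell)<\tau$. Every other arch of positive weight from $s$ to an exit contains a passage as a proper subarch. By induction, every pair consisting of $s$ and an exit, in that order, is dropped. Thus no admissible path contains a passage.

From any vertex, the chain completes a passage within $C\ell$ steps on average. Lemma 2.3(b) gives $M^{-1}\mathbf 1\le C\ell\mathbf 1$ on the vertices of the chain. There,

$$H\mathbf 1=\mathbf 1-\lambda M^{-1}\mathbf 1\ge(1-C\lambda\ell)\mathbf 1,$$

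so $m_{1/2}\ge c/(\lambda\ell)$.

The following configurations give $\tau N\ell>1$ with $\ell\asymp1/\sigma'$.

- For the first two rows, let $\mathcal T$ and $U$ be mirror-image binary trees. Join corresponding leaves and join the roots. The graph is planar and has degree at most $3$.
- For grids, let $\mathcal T$ be a breadth-first spanning tree of $\{x\in\{0,\dots,L\}^d:x_1=0\text{ or }2\mid x_2\}$ with root $o=e_2$. Let $U$ be the rest of $\{0,\dots,L+1\}\times\{0,\dots,L\}^{d-1}$. Then $\ell\asymp L$ and $N\asymp L^d$.
- For lexicographic order, use two consecutive planes of side $L$. Then $\ell\asymp L$ and $N\asymp L^{d-1}$. □

The same construction determines the worst case on an individual graph once each node carries two additional local unknowns. Let $\Gamma^+$ be $\Gamma$ with a new path $v,v',v''$ attached to every vertex.

**Corollary 4.4** (Volume growth determines the rate). *Let $\Gamma$ be connected and $\alpha$-padded, with at least four vertices, and let $0<\tau,\lambda\le1/2$. Over all orderings and all matrices on $\Gamma^+$ satisfying Assumption 2.1,*

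$$\sup\kappa\asymp1+\frac1\lambda\min\Big\{1,\ \inf_{\ell\ge1}\big(\ell^{-2}+\tau V(\ell)\big)\Big\},$$

*where $V$ refers to $\Gamma$ and the constants depend only on $\alpha$.*

*Proof.* For the upper bound, assign the vector $u_v$ of Theorem 3.3 to $v$, $v'$, and $v''$, and apply (3.5) with $Z=3V(\ell)$. Also use $M\preceq A+I$.

For the lower bound, let $\ell$ be least with $\tau V(\ell)\ell^2>24$. Connectedness then forces $V(\ell)\ge4$, so a breadth-first tree of a largest ball gives a $(V(\ell),\ell)$-brush in $\Gamma^+$. If $\ell\ge2$, the infimum is at most $25(\ell-1)^{-2}\le100\ell^{-2}$. If $\ell=1$, the minimum is at most $\ell^{-2}$. Apply Proposition 4.2. □

**4.4. Conjugate gradient counts.** A large condition number can be caused by one eigenvalue, which a Krylov method removes quickly. The next result shows that the loss also occurs in iteration counts.

**Theorem 4.5** (Krylov work). *Consider the second or third row of Table 2 under Assumption 2.1. Let $\tau\le1/8$, $0<\eta\le1/2$, and $\lambda\le c\sigma$ for a sufficiently small constant $c$. The worst-case number of preconditioned conjugate gradient iterations needed to reduce the $A$-norm error by the factor $\eta$ is*

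$$\asymp\sqrt{\sigma/\lambda}\,\log(1/\eta).$$

*The constants depend only on $d$ or $\Delta$.*

*Proof.* The upper bound is the usual Chebyshev estimate. For the lower bound, take the network of Proposition 4.2 with $\ell^{-2}\asymp\sigma$. Add the edges $oo'$ and $o'o''$ with conductances $N'/\ell^2$ and $N'$. Include $o',o''$ in $J$, and number them last, in this order.

For $t\in[1/2,1]$, let $A_t$ be the matrix defined by (4.1), with the two entries on the edge $o'o''$ multiplied by $t$. These entries of $P$ exceed $1/8$, and no other off-diagonal $w_{ij}$ depends on $t$. The pattern is therefore constant, and $\mu(A_t)$ is continuous. Perron–Frobenius monotonicity gives $\lambda_{\min}(A_t)\ge\lambda$.

Consider $t=1$. Estimate (4.4) remains valid, and $o',o''$ cannot be interior to an arch between $J_+$ and $J_-$. All pairs between these sets are thus still dropped. By (4.2), the conductance between them is

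$$\frac{\mathcal C_+\mathcal C_-}{\mathcal C_++\mathcal C_-+N'/\ell^2}\ge\frac{N'}{27\ell^2}.$$

Since $\mathrm{vol}\le20N'$, Lemma 4.1 gives $\mu(A_1)\le270\lambda\ell^2$.

Now consider $t=1/2$, and write $x_i=\sqrt{m_i}f_i$ on the network. With $\mathcal E_v$ denoting the energy of $f$ on the strand of $v$,

$$x^TA_{1/2}x\ge(1-\lambda)\Big(\sum_v\mathcal E_v+\frac{N'}{\ell^2}(f_o-f_{o'})^2+\frac{N'}2(f_{o'}^2+f_{o''}^2)\Big).$$

The last two terms in parentheses sum to at least $cN'f_o^2/\ell^2$. Each strand has volume at most $8$ and total resistance at most $4\ell^2$, so $f_i^2\le2f_o^2+8\ell^2\mathcal E_v$ on it. Summing gives $\lambda_{\min}(A_{1/2})\ge c\ell^{-2}$. Theorem 3.3 then gives $\mu(A_{1/2})\ge b$ for a constant $b>0$.

Put $a=270\lambda\ell^2$, which is at most $b/2$ by hypothesis. Every point of $[a,b]$ is the value of $\mu(A_t)$ for some $t$. Both classes are closed under direct sums. For any $m$, we can therefore place the $m+1$ Chebyshev extremal points $z_j$ of $[a,b]$ in the preconditioned spectrum.

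Let $L_j$ be their Lagrange polynomials, and let $T_m$ be the Chebyshev polynomial. Then

$$B:=\sum_j|L_j(0)|=T_m\Big(\frac{b+a}{b-a}\Big)\le e^{Cm\sqrt{a/b}}.$$

Choose an initial error whose squared $A$-norm components are $\omega_j=|L_j(0)|/B$. Every polynomial $p$ of degree at most $m$ with $p(0)=1$ satisfies

$$\Big(\sum_j\omega_jp(z_j)^2\Big)^{1/2}\ge\sum_j\omega_j|p(z_j)|\ge1/B.$$

The relative error thus exceeds $\eta$ when $m<c\sqrt{\sigma/\lambda}\log(1/\eta)$. □

**4.5. Failure without the sign hypothesis.** For any positive definite $A$ with unit diagonal, a tolerance $\tau\le\lambda_{\min}(A)/n$ prevents breakdown. Indeed, every partial factorization is exact for a perturbation of $A$ of norm less than $n\tau$. This elementary bound has the correct dependence on $n$.

**Theorem 4.6** (Breakdown). *For $n=5m$ there are symmetric matrices $A_n$ with unit diagonal and spectrum in a fixed interval $[c,C]\subset(0,\infty)$. They are supported on planar graphs of degree at most $5$ with $V(\ell)\le C\ell$. For every $\tau\in[2/n,1/14]$, the threshold factorization of $A_n$ encounters a nonpositive pivot.*

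*Proof.* Order the vertices as $y_1,z_1,\dots,y_{2m},z_{2m},t_1,\dots,t_m$. Let $L$ be unit lower triangular on the first $4m$ vertices, with off-diagonal entries

$$L_{z_ky_k}=-\tfrac14,\qquad L_{y_{k+1}y_k}=-1,\qquad L_{y_{k+1}z_k}=1.$$

Let $E$ have columns $e_{y_1},\dots,e_{y_m}$, and put

$$B=\begin{pmatrix}LL^T&-E\\-E^T&18I\end{pmatrix}.$$

The system $Lv=b$ gives

$$v_{z_k}=\tfrac14v_{y_k}+b_{z_k},\qquad v_{y_{k+1}}=\tfrac34v_{y_k}+b_{y_{k+1}}-b_{z_k}.$$

Hence $L^{-1}$ is uniformly bounded, and $\|L^{-1}E\|^2\le\frac{17}{16}\cdot16=17$. The Schur complement of the leading block lies between $I$ and $18I$, so $B$ is uniformly positive definite and bounded.

Let $A_n$ be the symmetric scaling of $B$ to unit diagonal. Factoring $A_n$ is equivalent to factoring $B$ with thresholds $\tau\sqrt{B_{ii}B_{jj}}$. The diagonal entries of $B$ are at most $3$ at $y_k$, equal to $17/16$ at $z_k$, and equal to $18$ at $t_i$. Since $\tau\le1/14$, the leading block is factored exactly, with unit pivots.

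Fix $i$, and let $u_k$ be the computed entry $g_{t_iy_k}$. Then $u_i=1$. The candidate at $(t_i,z_k)$ is $u_k/4$, and it is retained exactly when $u_k\ge\sqrt{306}\,\tau$. The next candidate is therefore

$$w_{t_iy_{k+1}}=\begin{cases}\frac34u_k,&u_k\ge\sqrt{306}\,\tau,\\u_k,&u_k<\sqrt{306}\,\tau.\end{cases}$$

By induction it is at least $13\tau$, which exceeds its threshold $\sqrt{54}\,\tau$. Thus $u_k\ge13\tau$ for all $k\ge i$.

After the first $4m$ eliminations, the remaining matrix is $18I-Y^TY$, where $Y\ge0$ contains the computed entries. Since $\tau m\ge2/5$, every entry of $Y^TY$ is at least $169\tau^2m\ge18\tau$. As long as the pivots are positive, further elimination only increases the moduli of the negative off-diagonal entries. Nothing more is dropped. However,

$$\mathbf 1^T(18I-Y^TY)\mathbf 1\le m(18-169\tau^2m^2)<0.$$

Some pivot must therefore be nonpositive. □

## 5. Work Model and Preconditioner Reuse

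**5.1. Setup and application costs.** In the notation of [1], let $T_P$ be the cost of one setup and $T_K$ the cost of one Krylov iteration. For symmetric M-matrices of bounded degree and conjugate gradients, Corollary 3.7 gives the arithmetic counts

$$T_P=O(n/\tau^2),\qquad T_K=O(n/\tau).$$

Theorems 3.3–3.5 use the threshold only for pairs at distance at most $\ell$. Their bounds therefore remain valid if all more distant entries are also discarded, whatever their size. With this modification, $T_P=O(nV(\ell)^2)$ and $T_K=O(nV(\ell))$.

**5.2. A reuse criterion.**

**Corollary 5.1** (Frozen factorization). *Let $A$ and $\sigma_\ell$ be as in Theorem 3.3, and let $0\le\delta\le1$. Let $M_\delta$ be $1+\delta$ times the threshold factorization of $(A+\delta I)/(1+\delta)$. Every symmetric positive definite $A'$ with $\|A'-A\|\le\delta$ satisfies*

$$\kappa(M_\delta^{-1}A')\le4+\frac{8\delta+4\sigma_\ell}{\lambda_{\min}(A')}.$$

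*Proof.* We have $A'\preceq A+\delta I\preceq A'+2\delta I$. Theorem 3.3 then gives $\frac12A'\preceq M_\delta\preceq2A'+(4\delta+2\sigma_\ell)I$. □

On a grid, one shifted factorization thus serves all positive definite Jacobians within scaled distance $\tau^{2/(d+2)}$. Its guarantee is within a constant factor of the sharp worst-case guarantee for a fresh factorization. If a drift $\delta$ is expected, lowering $\tau$ below $\delta^{(d+2)/2}$ improves this bound by at most a constant factor.

**5.3. A reaction–diffusion example.** Problem P1 of [1] has Jacobian $L_h+3\alpha\operatorname{diag}(u_i^2)$, where $L_h$ is the five-point Laplacian and $\alpha\ge0$ is the reaction coefficient. After diagonal scaling it satisfies Assumption 2.1 with $\lambda\ge ch^2$, uniformly in $u$ and $\alpha$. In lexicographic order, conjugate gradients with the threshold factorization therefore reduce the energy error by a factor $\eta\le1/2$ in

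$$O\big((1+\tau^{1/3}/h)\log(1/\eta)\big)$$

iterations. In an arbitrary ordering, the same bound holds with $\tau^{1/4}$ in place of $\tau^{1/3}$.

## 6. Discussion

The rates in Table 2 have a common explanation. The preconditioner sums the paths of a random walk until the walk first completes a lost arch. Arches with nearby endpoints are lost at a rate of at most $\tau V(\ell)$. Lost arches with distant endpoints cannot overlap in time, so their rate is limited by the speed of the walk. A reversible walk on a padded graph needs about $\ell^2$ steps to travel distance $\ell$. With drift, or on an expander, about $\ell$ steps can suffice.

The monotonicity observed in [1, Section 6.10] also has a counterpart here. Under Assumption 2.1, induction in (2.1) shows that lowering $\tau$ enlarges the pattern. By Lemma 2.4 it cannot decrease $\mu$, and it cannot increase $\kappa$ by more than a factor of two.

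With mixed signs, a dropped entry may be the one that would have cancelled part of a retained entry. In Theorem 4.6 the exact factor decays geometrically, but the computed factor stops decaying at the level of the tolerance. These small entries accumulate until a pivot fails.

## 7. Limitations

(1) The analysis assumes exact arithmetic, unit-diagonal scaling, and no pivoting or diagonal compensation. It does not cover every feature of the ILUTP routine used in [1].

(2) Sharpness is meant in the worst case over coefficients. The extremal grid matrices have strongly varying coefficients, some of them zero. Smooth or uniformly elliptic coefficients may give better exponents.

(3) Krylov lower bounds are proved only in the two cases of Theorem 4.5. The nonsymmetric lower bounds concern the stationary iteration, not GMRES.

(4) The reuse criterion compares guaranteed bounds. It does not identify the best refresh schedule for an individual nonlinear problem, and no timings are reported.

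## 8. Conclusions

For symmetric M-matrices with unit diagonal on a $d$-dimensional grid, threshold factorization without pivoting has worst-case condition number

$$\kappa\asymp1+\tau^{2/(d+2)}/\lambda$$

over all sizes, coefficients, and orderings. A tolerance of order $\lambda^{(d+2)/2}$ is therefore necessary and sufficient to guarantee a bounded condition number on this class. Table 2 gives the sharp rates for lexicographic order, for planar and general graphs of bounded degree, and for the stationary iteration on row diagonally dominant M-matrices. For general positive definite matrices, a guarantee against breakdown can require a tolerance of order $1/n$.

The sharp exponent over all orderings for coefficients of bounded contrast is left open.
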